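# Free energy and quenched large deviations for sparse spin systems without convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the free energy of a spin system on a bounded-degree configuration model converges, and we give a variational formula for the limit. The spin space is any finite set. The Hamiltonian per vertex is any continuous function of the empirical distribution of neighbourhoods of a fixed radius, with no convexity or symmetry assumption. The proof approximates the Gibbs measure at one system size by a finite planted model, and shows that this model is close to the unplanted graph at all large sizes. As consequences, we obtain the limiting free energy and ground-state energy of all diluted spin glasses and sparse perceptrons with finite spin space and integrable interactions. We also prove a quenched large deviation principle, the local–global convergence of random regular graphs, and the existence of the limiting minimum-bisection density for random regular and sparse Erdős–Rényi graphs.

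## Contents

1. Introduction
2. Proof of the free energy formula
3. Cavity in $N$ for the planted graph
4. A first-moment bound from belief propagation
5. Regularization and rewiring

## 1 Introduction

We consider spin systems with arbitrary local interactions on sparse random graphs. Fix a finite set of *colours* with an involution $c\mapsto\bar c$ that has no fixed point, and a finite set of *shapes*. A shape $p$ carries a list $(c_1,\dots,c_d)$ of colours, where $d=d(p)\ge0$.

The vertices $1,\dots,N$ have prescribed shapes, and each vertex has one half-edge for every entry of its list. A *graph* is a set of disjoint pairs of half-edges, called edges, each joining opposite colours. Unpaired half-edges are *open*. Assume that opposite colours are equally frequent, and let $G_N$ be uniform among the graphs without open half-edges. Throughout, the empirical distribution of the shapes converges to a law $\pi$, and $N$ may run through any infinite set of integers.

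Let $\Omega$ be a finite set and $\sigma\in\Omega^N$. The depth-$r$ neighbourhood of a vertex is the tree of non-backtracking walks of length at most $r$ from it, recording shapes, spins and the positions of the half-edges used. Write $L_r(G,\sigma)$ for the empirical distribution of these neighbourhoods. It lies in a finite-dimensional simplex. For a continuous function $\Psi$ on this simplex, put

$$\mathcal H(G,\sigma)=N\Psi(L_r(G,\sigma)),\qquad Z(G)=\sum_{\sigma\in\Omega^N}e^{\mathcal H(G,\sigma)}.$$

Bolthausen and Kistler proposed studying such nonlinear Hamiltonians through a quenched version of Sanov's theorem [8]. The paper [25] carries this out for Ising and spherical perceptrons with Gaussian patterns. It allows an arbitrary Lipschitz potential because it needs concavity only of a one-spin transform, proved for Ising spins in [13]. General non-convex Gaussian vector spin glasses were then treated in [12]. We ask the same question when each constraint involves a bounded number of spins.

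For sparse models, limits have been obtained when an interpolation error has a sign [6, 17, 18, 24]. The Mézard–Parisi formula was recently proved for models of this kind by OpenAI [22] and Panchenko [23]. Their cavity bounds apply more widely, but the matching bounds use that sign. Without it, even the existence of a limit has been a long-standing question. A standard example is the minimum bisection, whose large-degree asymptotics were found in [15]. Bollobás and Riordan [7] and Hatami, Lovász and Szegedy [19] asked whether the whole set of statistics of vertex partitions converges; see also [10].

Our main theorem answers these questions for the graphs above. The functionals in it are defined immediately afterwards.

**Theorem 1.1** (Free energy for arbitrary local interactions). *For every finite $\Omega$, every $r\ge0$ and every continuous $\Psi$,*

$$\frac1N\log Z(G_N)\longrightarrow\mathcal P(\pi,\Psi):=\lim_{\eta\downarrow0}\ \sup_{\nu:\ b_0(\nu)\le\eta}\big\{\Psi(L_r(\nu))+H_\nu(s\mid p)-b_1(\nu)\big\}\tag{1}$$

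*almost surely and in $L^1$. The supremum is over trial laws with shape marginal $\pi$, on all finite label sets.*

**Trial laws.** A *label set* is a finite set $\mathcal X$ with an involution $x\mapsto\bar x$ and a colour map satisfying $c(\bar x)=\overline{c(x)}$. A *type* $\tau=(p,s,x_1,\dots,x_d)$ consists of a shape, a spin, and a label of the right colour on each half-edge. Let $\mathcal T$ be the set of types. For a law $\nu$ on $\mathcal T$, put

$$\rho(x)=\mathbb E_\nu\#\{i:x_i=x\},\qquad\rho(c)=\sum_{c(x)=c}\rho(x),\qquad q(x)=\frac{\rho(x)}{\rho(c(x))}.$$

We call $\nu$ a *trial law* if $\rho(x)=\rho(\bar x)$ for every $x$. Labels with $\rho(x)=0$ are ignored. The restriction $q_c$ of $q$ to colour $c$ is a probability vector. In (1), $H_\nu(s\mid p)$ is conditional Shannon entropy.

The *tree behind $x$* is defined recursively. Choose $(\tau,j)$ with probability $\nu(\tau)\mathbf 1\{x_j=x\}/\rho(x)$. The root has type $\tau$, and its $j$th half-edge is free. Every other half-edge $i$ is joined to the free half-edge of an independent tree behind $\bar x_i$.

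The Markov tree $T_\nu$ has a root with law $\nu$, and such trees attached to all its half-edges. Let $\widehat L_R(\nu)$ be the law of the typed depth-$R$ neighbourhood of its root. Forgetting the labels gives $L_R(\nu)$.

**Belief propagation.** We use two *views* of a type, $w_0(\tau)=p$ and $w_1(\tau)=(p,s)$. Fix one view $w$, a cutting probability $\theta\in(0,1)$, and a pinning probability $\zeta\in[0,1)$. The observation $o$ of a vertex is its type if it is pinned, and its view otherwise.

A *message* of colour $c$ is a probability vector on the labels of colour $c$. Given incoming messages $m_i$ of colours $\bar c_i$, a vertex sends along half-edge $j$ the message

$$\Gamma_j(o;m)(x)\ \propto\sum_{\tau:\,x_j=x}\nu(\tau\mid o)\prod_{i\ne j}\frac{m_i(\bar x_i)}{q(x_i)}.\tag{2}$$

A pinned vertex always sends $\delta_{x_j}$. At an unpinned vertex, send $q_{c_j}$ if the normalizer vanishes.

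A family $P=(P_c)$ of message laws is *calibrated* if $P_c$ has mean $q_c$. In that case put

$$P^x(dm)=\frac{m(x)}{q(x)}P_{c(x)}(dm).$$

On the tree behind $x$, cut edges and pin vertices independently. A cut edge carries the message $q_c$ of the appropriate colour. On each uncut edge joining generations $R+1$ and $R$, place an independent message with law $P^{x'}$, where $x'$ labels the sending half-edge. Applying (2) through $R$ generations produces a message $m^{(R)}$ on the free half-edge.

We call $P$ a *fixed point* if $m^{(1)}$ has law $P^x$ for every $x$. Let $\mathcal A$ be generated by the typed tree, its cuts and its pins. In the terminology of [3], the fixed point is *endogenous* if

$$\inf_Rv_R(P)=0,\qquad v_R(P):=\sum_x\rho(x)\,\mathbb E_x\big|m^{(R)}-\mathbb E_x[m^{(R)}\mid\mathcal A]\big|^2.\tag{3}$$

**The costs.** Put $\Lambda(t)=t\log t$ and

$$W_{\rm v}(o;m)=\sum_\tau\nu(\tau\mid o)\prod_i\frac{m_i(\bar x_i)}{q(x_i)},\qquad W_{\rm e}(m,m')=\sum_x\frac{m(x)m'(\bar x)}{q(x)}.$$

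The Bethe functional is

$$B_{\theta,\zeta}(P)=\mathbb E\Lambda(W_{\rm v})-\frac{1-\theta}2\sum_c\rho(c)\iint\Lambda(W_{\rm e})\,dP_c\,dP_{\bar c}.\tag{4}$$

In the first term, $o$ has its marginal law, and given $o$ the $m_i$ are independent with laws $\theta\delta_{q_{\bar c_i}}+(1-\theta)P_{\bar c_i}$. For fixed $\nu$, this functional is bounded, and it is continuous in $(\zeta,P)$ over all families $P$. Finally, using the view $w_i$, define

$$b_i(\nu)=\lim_{\zeta_0\downarrow0}\sup\big\{B_{\theta,\zeta}(P):\ 0<\theta<1,\ \zeta\le\zeta_0,\ P\text{ an endogenous fixed point}\big\}.\tag{5}$$

Proposition 2.1 will show that $b_i(\nu)\ge0$. Thus (1) is defined entirely on trees. It maximizes energy plus entropy over Markov trees that can be planted in a random graph at negligible cost.

### 1.1 Consequences of the free energy formula

The limit (1) depends on the shape sequence only through $\pi$. Convergence in probability therefore also holds for random shape sequences whose empirical distributions converge in probability to $\pi$.

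**Diluted spin glasses and sparse perceptrons.** Let $u_1,u_2,\dots$ be i.i.d. random functions $u_k:\Omega^{d_k}\to\mathbb R$ with finite, possibly random, arities $d_k\ge1$. Let the indices $i_{kj}$ be independent and uniform in $\{1,\dots,N\}$, independently of the functions. Put

$$\mathcal H_N(\sigma)=\sum_{k\le M_N}u_k(\sigma_{i_{k1}},\dots,\sigma_{i_{kd_k}}).$$

A sparse perceptron is the case in which $u_k$ is a potential applied to a random linear form. Neither the spins nor the coefficients need be centred.

**Corollary 1.2** (Arbitrary predicates). *If $\Omega$ is finite, $\mathbb E\|u_1\|_\infty<\infty$ and $M_N/N\to\alpha\in(0,\infty)$, then $N^{-1}\log\sum_\sigma e^{\mathcal H_N(\sigma)}$ and $N^{-1}\max_\sigma\mathcal H_N(\sigma)$ converge in $L^1$ to constants.*

*Proof.* Replacing each $u_k$ by $u_k'$ changes both quantities by at most $N^{-1}\sum_k\|u_k-u_k'\|_\infty$. We may therefore assume that $u_1$ takes finitely many values.

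Given the degrees and the functions, the incidence graph is a uniform matching of variable half-edges to clause half-edges. Delete all clauses that meet a variable of degree greater than $\Delta$, together with both halves of their edges. Given the deleted edges, the remaining matching is uniform. Its shape frequencies converge, and the deleted fraction tends to zero as $\Delta\to\infty$.

Give each clause vertex a dummy spin, which contributes $\log|\Omega|$. The Hamiltonian is now linear in $L_1$, so Theorem 1.1 applies. For the maximum, multiply the functions by $\beta$, divide the free energy by $\beta$, and let $\beta\to\infty$. The error is at most $\beta^{-1}\log|\Omega|$. $\square$

**Limits of random graphs.** For a partition $\sigma$ of a graph into $k$ classes, let $\mathsf q(\sigma)$ list the class sizes and the numbers of edges within and between classes, all divided by $N$.

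**Corollary 1.3** (Partition and local–global convergence). *Let $G$ be a uniform simple $d$-regular graph on $N$ vertices, with $d\ge3$ fixed and $dN$ even, or the Erdős–Rényi graph $G(N,a/N)$ with $a>0$ fixed. The following converge in probability to deterministic limits.*

1. *For each $k$, the set $\{\mathsf q(\sigma)\}$ in the Hausdorff metric, and $N^{-1}\log\sum_\sigma e^{N\psi(\mathsf q(\sigma))}$ for each Lipschitz $\psi$.*
2. *The size of a minimum bisection, divided by $N$.*
3. *In the regular case, for each $k$ and $r$, the set of empirical distributions of $r$-balls over all partitions into $k$ classes, in the Hausdorff metric. That is, $G$ converges locally–globally.*

*Proof.* Orient the edges of the $d$-regular pairing model independently. Given which half-edges are tails, this is our model with two colours. It is simple with probability bounded away from zero, and all but $o(N)$ of its $r$-balls are trees.

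For $G(N,a/N)$, use a Poisson number of independent oriented edges. This changes $o(N)$ edges. Then truncate the degrees as in Corollary 1.2, which changes $\mathsf q(\sigma)$ by a small amount uniformly in $\sigma$.

Theorem 1.1 gives convergence of the free energies. Apply it to $-\beta$ times the distance from the relevant statistic to a point $\mu$, and let $\beta\to\infty$. The distance from $\mu$ to the set of attainable statistics then converges. Finite nets give Hausdorff convergence.

Finally, a partition with imbalance at most $\varepsilon N$ can be balanced by moving $O(\varepsilon N)$ vertices of bounded degree. Hence statement 1 implies statement 2. $\square$

### 1.2 Quenched large deviations

**Theorem 1.4** (Quenched Sanov theorem). *In the setting of Theorem 1.1, let $\sigma$ be uniform on $\Omega^N$. Almost surely, the conditional law of $L_r(G_N,\sigma)$ given $G_N$ satisfies a large deviation principle with speed $N$ and deterministic good rate function*

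$$\mathcal J(\mu)=\log|\Omega|+\sup_{\Psi\ \mathrm{continuous}}\{\Psi(\mu)-\mathcal P(\pi,\Psi)\}.$$

*Proof.* Both sides of (1) are $1$-Lipschitz in $\Psi$ for the supremum norm. By separability, (1) holds for all $\Psi$ on one event of probability one. The state space is compact, so Bryc's inverse to Varadhan's lemma applies [16, Theorem 4.4.2]. $\square$

We obtain no rate of convergence, and we do not identify (1) with a Mézard–Parisi functional. Hard constraints are covered only up to $o(N)$ violations, so we make no claim about exact satisfiability thresholds.

**Relation to earlier methods.** Planting a solution without changing the graph much is the idea of quiet planting [1, 20]. First-moment constraints on local statistics appear in [5, 9, 11], and [4] gives a sufficient second-moment condition for a tree process to be realizable. Section 3 adapts the Aizenman–Sims–Starr scheme [2] and the pinning argument [21], which were combined for planted models in [14].

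The new steps are Propositions 2.2 and 2.3. The first uses a finite upgrade of a channel, as in [27]. The second uses an entropy-decrement argument in the spirit of [28], together with the rectangle property of communication protocols [29].

## 2 Proof of the free energy formula

We state three propositions and deduce Theorem 1.1 from them. The first bounds the cost of planting $T_\nu$ from above. The second bounds from below the cost of realizing $T_\nu$ in any way. The third finds a Markov tree inside the Gibbs measure.

By uniform approximation, we may assume that $\Psi$ is Lipschitz. Distances between laws are in total variation. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy.

### 2.1 Elementary estimates

There is $\lambda\ge1$ such that adding or deleting one edge changes $\mathcal H$ and $\log Z$ by at most $\lambda$. Let $\mathcal G(\mathbf p,\mathbf k)$ be the set of graphs with shape sequence $\mathbf p$ and with $k_c$ edges of colours $\{c,\bar c\}$.

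A uniform element of this set is a function of independent uniform permutations, one for each colour, and a transposition changes boundedly many edges. The Azuma–Hoeffding inequality gives

$$\log\mathbb Ee^{t(\log Z-\mathbb E\log Z)}\le Ct^2N.\tag{6}$$

By the entropy inequality, a law at relative entropy $D$ from the uniform law changes $\mathbb E\log Z$ by at most $C\sqrt{ND}$.

Changing the shape counts and edge counts by a total of $j$ changes $\mathbb E\log Z$ by at most $Cj$. Indeed, delete the edges at the vertices whose shapes differ. The remaining partial matchings are uniform given their sizes, so they can be coupled to be nested within each colour pair. These constants depend only on $\Psi$, $r$ and the shapes.

We also need that, for fixed $R$ and $\varepsilon,A>0$ and all large $N$,

$$\mathbb P(\text{more than }\varepsilon N\text{ of the }R\text{-balls of }G_N\text{ contain a cycle})\le e^{-AN}.\tag{7}$$

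On this event there are $\varepsilon'N$ disjoint short cycles. Expose the edges one by one. Apart from the last $\varepsilon''N$ edges of each colour pair, each closes a short cycle with conditional probability $O(1/N)$. For small $\varepsilon''$, the probability in (7) is therefore at most $C^NN^{-\varepsilon'N/2}$. The bound is uniform in the shape sequence.

### 2.2 The three ingredients

The *planted graph* for $(\nu,\theta)$ is constructed as follows. Draw i.i.d. types $Y=(\tau_1,\dots,\tau_N)$ from $\nu$. For each pair $\{x,\bar x\}$, choose a uniform maximal matching between the half-edges with those labels. Delete each edge independently with probability $\theta$, and call the result $G$.

Let $\mathbf w_i$ be the sequence of views $w_i(\tau_v)$, and let $\mathbf p,\mathbf k$ be the shapes and edge counts. The mean relative entropy of $G$ from the uniform law, given these data, is

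$$K_{N,i}=\mathbb E\log|\mathcal G(\mathbf p,\mathbf k)|-H(G\mid\mathbf w_i,\mathbf k).$$

**Proposition 2.1** (Cavity bound). *For every trial law $\nu$, every $\theta\in(0,1)$ and $i\in\{0,1\}$,*

$$\limsup_NK_{N,i}/N\le b_i(\nu).$$

Given a graph and a view at each vertex, a *lift* assigns types with those views so that every edge joins opposite labels. It is a *$(\nu,R,\varepsilon)$-lift* if its empirical law of typed depth-$R$ neighbourhoods is within $\varepsilon$ of $\widehat L_R(\nu)$.

**Proposition 2.2** (First-moment bound). *For every trial law $\nu$, every $\eta>0$ and $i\in\{0,1\}$, there are $R$ and $\varepsilon>0$ such that, for large $N$,*

$$\mathbb P(G_N\text{ has a }(\nu,R,\varepsilon)\text{-lift})\le e^{-N(b_i(\nu)-\eta)}.$$

*This holds uniformly over deterministic sequences of $w_i$-views in which opposite colours are equally frequent.*

Let

$$Q_N(g,\sigma)=\mathbb P(G_N=g)\,e^{\mathcal H(g,\sigma)}/Z(g)$$

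be the joint law of the graph and a Gibbs sample.

**Proposition 2.3** (Markov approximation). *Given $\eta>0$ and an infinite set of sizes, there are a finite label set $\mathcal X$ and an infinite subset of those sizes with the following property. For every $R$ and $\varepsilon>0$, and all large $N$ in the subset, the following hold simultaneously with $Q_N$-probability at least $e^{-\eta N}$:*

1. *$\log Z(g)\ge\mathbb E\log Z(G_N)-\eta N$;*
2. *$(g,\sigma)$ has a $(\nu',R,\varepsilon)$-lift with labels in $\mathcal X$, where $\nu'$ is the empirical type law of that lift.*

It is essential that $\mathcal X$ and the probability bound do not depend on $R$ or $\varepsilon$.

We record one property of Markov trees. Let $F$ be a finite rooted typed tree whose edges join specified half-edges with opposite labels. The probability that $F$ occurs at the root of $T_\nu$ is

$$t_\nu(F)=\frac{\prod_{u\in V(F)}\nu(\tau_u)}{\prod_{e\in E(F)}\rho(x_e)},\qquad 0/0:=0.\tag{8}$$

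This expression does not depend on the root, so it is at most $\nu(\tau_u)$ for every $u$. Consequently, $\widehat L_R$ is continuous on the compact set of trial laws on a fixed label set.

### 2.3 Proof of the theorem

By (6), it suffices to prove convergence of the means.

*Lower bound.* Fix a trial law $\nu$ with shape marginal $\pi$. Let $G$ be its planted graph and $\sigma$ the spins of its types. Exploring bounded neighbourhoods shows that, before edges are deleted, $L_r$ converges in probability to $L_r(\nu)$. Hence

$$\mathbb E\mathcal H(G,\sigma)\ge N\Psi(L_r(\nu))-C\theta N-o(N).$$

Since $\mathbf k$ takes polynomially many values, $I(\sigma;G\mid\mathbf p)\le K_{N,1}+O(\log N)$. The Gibbs variational principle gives

$$\mathbb E\log Z(G)\ge N\{\Psi(L_r(\nu))+H_\nu(s\mid p)\}-K_{N,1}-C\theta N-o(N).$$

The estimates of Section 2.1 give

$$\mathbb E\log Z(G_N)\ge\mathbb E\log Z(G)-C\sqrt{NK_{N,0}}-C\theta N-o(N).$$

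Apply Proposition 2.1 and let $\theta\downarrow0$. We obtain

$$\liminf_N\frac1N\mathbb E\log Z(G_N)\ge\Psi(L_r(\nu))+H_\nu(s\mid p)-b_1(\nu)-C\sqrt{b_0(\nu)}.$$

The constant does not depend on $\nu$, so the lower limit is at least $\mathcal P(\pi,\Psi)$.

*Upper bound.* Choose sizes along which $N^{-1}\mathbb E\log Z(G_N)$ tends to its upper limit $f$. Fix $\eta>0$ and take $\mathcal X$ from Proposition 2.3.

For each trial law $\nu$ on $\mathcal X$ with shape marginal $\pi$, choose $R_\nu\ge r$ and $\varepsilon_\nu$ for which Proposition 2.2 holds with both views. Decrease $\varepsilon_\nu$ so that a $(\nu,R_\nu,\varepsilon_\nu)$-lift has energy at most $N(\Psi(L_r(\nu))+\eta)$. Decrease it further so that, for large $N$, at most $e^{N(H_\nu(s\mid p)+\eta)}$ spin configurations can occur in such lifts.

Finitely many of the open sets

$$\{\nu':\|\widehat L_{R_\nu}(\nu')-\widehat L_{R_\nu}(\nu)\|<\varepsilon_\nu/2\}$$

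cover the trial laws with shape marginal $\pi$. By compactness, they also cover those with shape marginal sufficiently near $\pi$.

Apply Proposition 2.3 with the largest $R_\nu$ and the smallest $\varepsilon_\nu/2$ in this cover. There is then one $\nu$ such that, for infinitely many $N$, condition 1 holds and a $(\nu,R_\nu,\varepsilon_\nu)$-lift exists with $Q_N$-probability at least $e^{-2\eta N}$.

The graph marginal of $Q_N$ is uniform. Proposition 2.2 for $w_0$ therefore gives $b_0(\nu)\le3\eta$. Summing the density of $Q_N$ over the same event, and using Proposition 2.2 for $w_1$, gives

$$e^{-2\eta N}\le\exp\big\{N[\Psi(L_r(\nu))+H_\nu(s\mid p)-b_1(\nu)+4\eta]-\mathbb E\log Z(G_N)\big\}.$$

Thus $f\le\Psi(L_r(\nu))+H_\nu(s\mid p)-b_1(\nu)+6\eta$. Letting $\eta\downarrow0$ proves $f\le\mathcal P(\pi,\Psi)$. $\square$

**Organization.** Sections 3, 4 and 5 prove Propositions 2.1, 2.2 and 2.3, respectively. They can be read independently.

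## 3 Cavity in $N$ for the planted graph

Fix $\nu$, $\theta$, a view, and $\zeta_0\in(0,1)$. Constants in this section may depend on these data. We assume $\rho\not\equiv0$, since otherwise there is nothing to prove.

Choose $\zeta$ uniformly in $[0,\zeta_0]$ and pin each vertex with probability $\zeta$. Let $\mathbf o$ consist of $\zeta$ and all vertex observations. For the planted graph on $n$ vertices, put

$$I_n=I(Y;G\mid\mathbf o),\qquad \mathsf e=\frac{1-\theta}2\sum_c\rho(c)H(q_c).$$

Given $Y$ and the number of edges of each label, $G$ is uniform among the compatible graphs. Stirling's formula gives

$$\mathbb E\log|\mathcal G(\mathbf p,\mathbf k)|-H(G\mid Y)=n\mathsf e+o(n).$$

Conditioning on pins decreases entropy, so

$$K_{n,i}\le n\mathsf e-I_n+o(n).\tag{9}$$

For an open half-edge $h$, let $m_h$ be the conditional law of its label $x_h$ given $(\mathbf o,G)$. Let $P_n$ be the family of empirical laws of these messages, one for each colour.

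### 3.1 Pinning

**Lemma 3.1.** *Let $Y$ take values in $\mathcal T^n$. Suppose that $\zeta$ and the pinned set are independent of $(Y,\mathcal D,\mathcal E)$. Let $\mathcal F$ be generated by $\mathcal D$, $\zeta$, the pinned set and its types. Let $\mathcal F\subset\mathcal F'\subset\mathcal F\vee\sigma(\mathcal E)$. For independent uniform vertices $v_1,\dots,v_j$,*

$$\mathbb E\,D\Big(\operatorname{Law}(Y_{v_1},\dots,Y_{v_j}\mid\mathcal F')\,\Big\|\,\bigotimes_{l\le j}\operatorname{Law}(Y_{v_l}\mid\mathcal F)\Big)\le\frac{j\,[I(Y;\mathcal E\mid\mathcal D)+j\log|\mathcal T|]}{\zeta_0n}.$$

*Proof.* Put $\mathcal E_l=(\mathcal E,(v_a,Y_{v_a})_{a<l})$. By the chain rule, the left side is at most $\sum_lI(Y_{v_l};\mathcal E_l\mid\mathcal F,v_l)$.

Let $S_t$ be an independent random subset of density $t$, and put $\varphi(t)=I(Y_{S_t};\mathcal E_l\mid\mathcal D,S_t)$. Differentiating in each inclusion probability gives

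$$\varphi'(t)=\sum_vI(Y_v;\mathcal E_l\mid\mathcal D,S_t\setminus v,Y_{S_t\setminus v})\ge\sum_vI(Y_v;\mathcal E_l\mid\mathcal D,S_t,Y_{S_t}).$$

Integrate over $[0,\zeta_0]$ and use $0\le\varphi\le I(Y;\mathcal E\mid\mathcal D)+j\log|\mathcal T|$. $\square$

Outside an exponentially unlikely event, each label occurs on a linear number of open half-edges. The lemma therefore also applies, up to constant factors, to uniformly chosen open half-edges of specified colours.

### 3.2 The information increment

**Lemma 3.2.** *There is a function $\omega(\varepsilon)$, tending to zero with $\varepsilon$, such that whenever $k/n\to\varepsilon>0$,*

$$\liminf_n\Big\{\frac{I_{n+k}-I_n}k-\mathsf e+\mathbb EB_{\theta,\zeta}(P_n)\Big\}\ge-\omega(\varepsilon).$$

*Proof. A common base.* In the planted graph on $n+k$ vertices, call the first $n$ vertices old. Let $G_0$ be the graph they induce. It has $(1-\theta)\rho(x)n/(1+\varepsilon)+o(n)$ edges labelled $\{x,\bar x\}$. It is uniform given the types and these counts.

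Outside an exponentially unlikely event, we can therefore obtain the $n$-vertex planted graph by adding uniform compatible edges to $G_0$. The number added for $\{c,\bar c\}$ is $(1-\theta)\rho(c)k/(1+\varepsilon)+o(n)$. Reveal these numbers, at entropy cost $O(\log n)$, and then reveal the edges in random order within each colour pair.

For the larger graph, start from $G_0$ and all vertex observations. Reveal the *star* of each new vertex in turn. The star lists, for each of its half-edges, its old partner if it has one.

The chain rule shows that $I_{n+k}-I_n$ is at least the total information in the stars, minus the total information in the added edges, minus $o(n)$. Here we use that the new types are independent of the old ones. Thus $G_0$ contributes at least as much information in the larger system as in the smaller one.

*Densities.* At a step of either procedure, let $\mathcal F'$ be the current information. Compare the next object with the following $\mathcal F'$-measurable law $\mu$. For an edge, $\mu$ chooses a uniform pair of open half-edges of the required colours. For a star, each half-edge independently has no partner with probability $\theta$, and otherwise chooses a uniform open old half-edge of the opposite colour.

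Let $\phi$ and $\bar\phi$ be the densities of the next object given $(Y,\mathcal F')$ and given $\mathcal F'$, respectively. The information in the step is

$$\mathbb E\int\{\Lambda(\phi)-\Lambda(\bar\phi)\}\,d\mu.\tag{10}$$

Given the types, open old half-edges with the same label are exchangeable. Hence $\phi$ and $\bar\phi$ are bounded by a constant outside exponentially unlikely events, and they are always polynomially bounded. Each procedure thus reveals $O(\varepsilon n)$ information. Moreover, uniform continuity of $\Lambda$ allows us to substitute bounded $L^1$ approximations of the densities into (10).

Let $m_h^0$ be the posterior law of $x_h$ given $G_0$ and the old observations. Apply Lemma 3.1 with $\mathcal E$ equal either to the added edges, or to the stars together with the new types and the independent uniforms that determine their pins. At every step, the posterior law of the labels of boundedly many uniform open old half-edges is within $O(\sqrt\varepsilon)+o(1)$ of $\bigotimes m_h^0$, in expected total variation.

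The same bound compares $m_h^0$ with $m_h$ on average. All the sets of open old half-edges that occur differ in $O(\varepsilon n)$ elements. Averages formed from the $m_h^0$ can therefore be replaced by integrals against $P_n$, with error $\omega(\varepsilon)+o(1)$.

*Edges.* Ignore the last $o(n)$ steps of each list. By the law of large numbers, label proportions within each colour are $q+o(1)$, both among open half-edges and among edges still to be added. Consequently,

$$\phi(h,h')\approx\frac{\mathbf 1\{x_{h'}=\bar x_h\}}{q(x_h)},\qquad\bar\phi(h,h')\approx W_{\rm e}(m_h^0,m_{h'}^0).$$

Here $\approx$ means expected $L^1(\mu)$ error $O(\sqrt\varepsilon)+o(1)$. Up to $k\omega(\varepsilon)+o(n)$, the edges contribute

$$k\Big\{\mathsf e-\frac{1-\theta}2\sum_c\rho(c)\,\mathbb E\iint\Lambda(W_{\rm e})\,dP_{n,c}\,dP_{n,\bar c}\Big\}.$$

*Stars.* Given their numbers, the unrevealed new half-edges of each label that have old partners form independent uniform subsets. Their densities are $1-\theta+O(\varepsilon)+o(1)$. For a new vertex $v$ with labels $x_l$, it follows that

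$$\phi\approx\prod_{l\text{ attached}}\frac{\mathbf 1\{x_{h_l}=\bar x_l\}}{q(x_l)}.$$

Unrevealed new vertices with the same observation are exchangeable, and their type frequencies concentrate. Given $\mathcal F'$ and the old types, the type of $v$ therefore has law $\nu(\cdot\mid o_v)+o(1)$. Hence $\bar\phi\approx W_{\rm v}(o_v;m^0)$, with input $q_{\bar c_l}$ at each unattached half-edge.

Up to the same error as before, the stars contribute $k\{2\mathsf e-\mathbb E\Lambda(W_{\rm v})\}$, evaluated at $P_n$. Subtracting the edge contribution proves the lemma. $\square$

Telescope along $N,\lfloor N/(1+\varepsilon)\rfloor,\dots$, use (9), and let $\varepsilon\downarrow0$. This gives

$$\limsup_NK_{N,i}/N\le\limsup_n\mathbb EB_{\theta,\zeta}(P_n).\tag{11}$$

### 3.3 Identifying the limit points

**Lemma 3.3.** *If $(\zeta,P)$ is a subsequential limit in law of $(\zeta,P_n)$, then $P$ is almost surely an endogenous fixed point for $(\theta,\zeta)$.*

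*Proof.* Fix $\kappa\in(0,1)$ and pin a further independent set of density $\kappa$. Let $m_h'$ be the posterior message with these extra pins. Let $\mathbf P_n$ be the empirical law of $(x_h,m_h,m_h')$ over open half-edges. Pass to a further subsequence on which $(\zeta,\mathbf P_n)$ converges in law to $(\zeta,\mathbf P)$.

The label marginal of $\mathbf P$ is proportional to $\rho$. Lemma 3.1 and Pinsker's inequality give

$$\mathbb E\int|m-m'|^2\,d\mathbf P\le C\kappa.\tag{12}$$

*Calibration.* With $\mathcal E$ trivial, Lemma 3.1 shows that boundedly many uniform vertices are asymptotically independent under the posterior. The same holds with the extra pins included in $\mathcal D$.

For continuous $g$, the average of $g(m_h)(\mathbf 1\{x_h=x\}-m_h(x))$ over open half-edges of colour $c(x)$ therefore tends to zero in $L^2$. Under $\mathbf P$, the conditional law of $x$ given $m$ is thus $m$, and likewise for $m'$. In particular, $P$ is calibrated, $m$ has law $P^x$ given $x$, and $m(x)m'(x)>0$ almost surely.

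*Recursion.* Choose a uniform vertex $v$, and delete its edges to obtain $G^-$. Up to $o(1)$ in total variation, the law of $(Y,v,G^-)$ is that of $(Y,v,G)$ weighted by

$$\theta^{-d(p_v)}\mathbf 1\{v\text{ is isolated}\}.$$

Indeed, before deletion, only $o(n)$ vertices have a loop or an unmatched half-edge. This weight is bounded and observable. Posterior independence of $v$ and further uniform vertices therefore persists given $(\mathbf o,v,G^-)$. Exchangeability of isolated vertices with the same observation shows that the posterior law of $\tau_v$ is $\nu(\cdot\mid o_v)+o(1)$.

Now condition on the types, the pins, $v$ and $G^-$. Up to $o(1)$, each half-edge of $v$ is independently open in $G$ with probability $\theta$. Otherwise it is joined to a uniform open half-edge of $G^-$ with the opposite label. Bayes' rule shows that the posterior message on an open half-edge of $v$ is given by (2), up to $o(1)$ in probability. Its inputs are the posterior messages in $G^-$. The same statement holds with the extra pins.

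Lemma 3.1, applied with $\mathcal E$ equal to the edges at $v$, shows that deleting those edges changes $\mathbf P_n$ by $o(1)$ in the weak topology. The input pairs are therefore asymptotically independent samples from $\mathbf P_n$, conditioned on their labels. Since $v$ is uniform, its type and pin marks are asymptotically independent of $\mathbf P_n$ given $\zeta$. Finally, (2) is continuous at almost every limiting input, because true labels have positive message weight.

Let $\mathsf T$ denote one step of the recursion on labels and pairs of messages. Averaging over the open half-edges of $v$ yields

$$\mathbb E\Big[f(\zeta,\mathbf P)\int g\,d\mathbf P\Big]=\mathbb E\Big[f(\zeta,\mathbf P)\int g\,d\mathsf T\mathbf P\Big]$$

for all continuous $f,g$. Hence $\mathsf T\mathbf P=\mathbf P$ almost surely. In particular, $P$ is a fixed point.

*Endogeny.* We use a revealment argument similar to [26]. Fix $(\zeta,\mathbf P)$ and run the pair recursion for $R$ generations, from independent boundary pairs. Given $\mathcal A$, the first output $m$ is a function of independent inputs.

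Let $S$ be the set of boundary inputs whose path to the root meets no extra pin. Given $\mathcal A$, this set is independent of the inputs, and it contains each one with probability $(1-\kappa)^R$. A pinned vertex ignores its inputs. The second output $m'$ is therefore determined by $\mathcal A$, the extra pins, and the pairs in $S$.

In the Hoeffding decomposition of $m$, conditioning on the inputs in $S$ retains any nonconstant component with probability at most $(1-\kappa)^R$. Consequently,

$$\mathbb E_x|m-m'|^2\ge\big(1-(1-\kappa)^R\big)\,\mathbb E_x|m-\mathbb E_x[m\mid\mathcal A]|^2.$$

The output pair has law $\mathbf P$ conditioned on $x$. Thus (12) gives $\mathbb E\inf_Rv_R(P)\le C\kappa$. The law of $(\zeta,P)$ does not depend on $\kappa$, so (3) holds almost surely. $\square$

*Proof of Proposition 2.1.* Combine (11), Lemma 3.3 and continuity of (4). Then let $\zeta_0\downarrow0$. $\square$

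## 4 A first-moment bound from belief propagation

We attach random finite-valued messages to every graph that has a lift, and use them to describe the graph efficiently. The randomness in the messages gives a lower bound on the entropy of the description. Endogeny gives an upper bound, because it allows outgoing messages to be predicted from incoming ones.

Fix $\delta>0$. Choose $\theta,\zeta$ and an endogenous fixed point $P$ with

$$B_{\theta,\zeta}(P)\ge b_i(\nu)-\delta,\qquad\zeta\log|\mathcal T|\le\delta.\tag{13}$$

### 4.1 Finite messages

Fix $J\ge2$. Given a message $m$ and a label $x$, let $z$ be the empirical distribution of $x$ together with $J-1$ independent samples from $m$.

Suppose $m\sim P_c$ and $x\sim m$. Let $\operatorname{Mult}(\cdot\mid m)$ be the law of the empirical distribution of $J$ samples from $m$. The joint law of $(m,z,x)$ is

$$P_c(dm)\operatorname{Mult}(z\mid m)\,z(x).\tag{14}$$

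The laws of $z$ therefore form a calibrated family $P_J$. Since $\mathbb E|z-m|^2\le1/J$, we have $B_{\theta,\zeta}(P_J)\to B_{\theta,\zeta}(P)$. Also,

$$H(z\mid m)-H(z\mid m,x)=\mathbb ED(z\|m)\le|\mathcal X|/J,\tag{15}$$

where we bounded relative entropy by chi-squared divergence.

By (14), $m$ and $x$ are independent given $z$. Using an independent uniform variable $\xi$, sample $M(z,\xi)$ from the conditional law of $m$ given $z$. Then

$$(M(z,\xi),x)\ \text{has exactly the law of}\ (m,x).\tag{16}$$

### 4.2 Messages on the tree

Fix integers $R,K$. On $T_\nu$, pin vertices with probability $\zeta$. Give each edge an independent *time*, equal to $0$ with probability $\theta$ and otherwise uniform on $\{1,\dots,K\}$. Edges of time $0$ are cut. Give each half-edge $h$ an independent uniform variable $\xi_h$, and write $\bar h$ for its partner.

We define $z_h$ for half-edges of positive time, in decreasing order of time. Once it is defined, put $M_h=M(z_h,\xi_{\bar h})$.

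Suppose $h$ has time $t$. Compute $m_h$ by applying (2) to at most $R$ generations of the tree behind $h$. An incoming edge with sending half-edge $h'$ is treated as follows:

- If its time is $0$, it supplies the prior message.
- If its time exceeds $t$, it supplies $M_{h'}$.
- If its time is in $\{1,\dots,t\}$, continue the recursion across it. If generation $R$ has been reached, use instead a fresh sample from $P^{x_{h'}}$.

Now generate $z_h$ from $(m_h,x_h)$, using fresh randomness.

The variable $z_h$ depends only on $t$, the tree behind $h$, and randomness attached to that tree. Disjoint such trees are independent given their root labels. Downward induction on $t$, using (16) and the fixed-point property, proves

$$m_h\sim P^{x_h},\qquad z_h\sim P_J^{x_h},\qquad M_h\sim P^{x_h}\quad\text{given }(x_h,t).\tag{17}$$

Define a predictor $\widetilde m_h$ by the same computation, with two changes. Use $M_{h'}$ instead of each fresh boundary sample, and also use $M_{h'}$ on edges of time $t$. The predictor is determined by the observations, the times, the variables $\xi$, the incoming messages $z$ at each vertex, and the edges of times $1,\dots,t-1$.

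We claim that

$$\sum_x\rho(x)\,\mathbb E_x|m_h-\widetilde m_h|^2\le2v_R(P)+C_R/K.\tag{18}$$

An edge of time $t$ is encountered with probability at most $C_R/K$, so we may ignore the second change. Condition on the explored typed tree, its times and pins, and the inputs from later edges. By (17), the remaining inputs to the two computations are independent families with the same product law. Their mean squared difference is therefore twice the mean conditional variance.

For the purpose of computing this variance, the inputs from later edges may be generated by continuing (2) to generation $R$. Our conditional variance is then obtained from that in (3) by also conditioning on some boundary inputs. Further conditioning decreases its mean, which proves (18).

Mix $\operatorname{Mult}(\cdot\mid m)$ with the uniform law on its finite range, giving the latter weight $1/J$. Call the result $\operatorname{Mult}'$. Its logarithm is bounded and Lipschitz in $m$, with constants depending on $J$. By (15) and (18), we may choose first $J$, then $R$, and then $K$ so that

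$$B_{\theta,\zeta}(P_J)\ge B_{\theta,\zeta}(P)-\delta,\qquad A_+-A_-\le\delta,\tag{19}$$

where

$$A_+=(1-\theta)\sum_c\rho(c)\,\mathbb E_c[-\log\operatorname{Mult}'(z_h\mid\widetilde m_h)],\qquad A_-=(1-\theta)\sum_c\rho(c)H_c(z\mid m,x).$$

The subscript $c$ refers to a half-edge of colour $c$ and positive time.

### 4.3 Proof of Proposition 2.2

The construction at a vertex and its neighbours depends on a ball of radius at most $R_0=(K+1)(R+2)$. Let $\mathcal G$ be the set of graphs without open half-edges. Let $\mathcal S\subset\mathcal G$ consist of those that have a $(\nu,R_0,\varepsilon)$-lift and at most $\varepsilon N$ cyclic $R_0$-balls. By (7), it suffices to bound $|\mathcal S|/|\mathcal G|$.

Assume $\mathcal S$ is nonempty. Choose $G$ uniformly from it, fix one such lift as a function of $G$, and perform the construction of Section 4.2. Use arbitrary conventions at types outside the support of $\nu$.

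At a uniform vertex, the resulting local data have law within $O(\varepsilon)$ of the tree law. Given $G$, their empirical frequencies concentrate, because the dependence range is bounded. Below, $\mathrm{err}$ denotes a term whose upper limit, after division by $N$, tends to zero in absolute value with $\varepsilon$.

Let $U$ consist of the pinned set and the variables $\xi$. It is independent of $G$ and of the times $\mathbf t$. Put $\bar\rho=\sum_c\rho(c)$, and let $h_{\rm t}$ be the entropy of one edge time. Reveal the $z_h$ in decreasing order of time, conditioning also on the fresh boundary samples. This gives

$$H(G,\mathbf t,\mathbf z\mid U)\ge\log|\mathcal S|+N\{\tfrac12\bar\rho h_{\rm t}+A_-\}+\mathrm{err}.\tag{20}$$

For an upper bound, reveal the same data in a different order.

*Vertex data.* First reveal at each vertex its observation, the times of its half-edges, and its incoming messages $z_{\bar h}$. Reveal no edges yet.

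On the tree, (17) shows that the incoming messages have density $W_{\rm v}$ with respect to the product of their laws $P_J$, given the observation and the times. Write $h_c$ for the entropy of $P_{J,c}$. By subadditivity and concavity, this step costs at most

$$N\Big\{\zeta\log|\mathcal T|+\bar\rho h_{\rm t}+(1-\theta)\sum_c\rho(c)h_c-\mathbb E\Lambda(W_{\rm v})\Big\}+\mathrm{err}.\tag{21}$$

The last expectation is evaluated at $P_J$.

*Outgoing messages and edges.* For $t=1,\dots,K$, reveal the outgoing messages at time $t$, and then the edges of time $t$. The predictors for these messages are already known. Bounding entropy by cross-entropy, all outgoing messages together cost at most $NA_++\mathrm{err}$.

Before its edge is revealed, a half-edge has a known class $(c,t,z,z')$, and its partner must have class $(\bar c,t,z',z)$. A pair of opposite classes of size $n$ admits $n!$ matchings. At the end, reveal the edges of time $0$, using only their colours.

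On the tree, the two messages on an uncut edge have density $W_{\rm e}$ with respect to $P_{J,c}\otimes P_{J,\bar c}$. Stirling's formula bounds the entropy of all the matchings by

$$\log|\mathcal G|-\frac N2\sum_c\rho(c)\Big\{h_{\rm t}+(1-\theta)\Big(h_c+h_{\bar c}-\iint\Lambda(W_{\rm e})\,dP_{J,c}\,dP_{J,\bar c}\Big)\Big\}+\mathrm{err}.\tag{22}$$

Add (21), (22) and the cost of the outgoing messages, and compare with (20). The terms $h_{\rm t}$ and $h_c$ cancel. Using (13) and (19), we find

$$\log\frac{|\mathcal S|}{|\mathcal G|}\le N\{-B_{\theta,\zeta}(P_J)+\zeta\log|\mathcal T|+A_+-A_-\}+\mathrm{err}\le-N(b_i(\nu)-4\delta)+\mathrm{err}.$$

All estimates are uniform in the sequence of views. Take $\delta=\eta/8$, and then take $\varepsilon$ small. $\square$

## 5 Regularization and rewiring

Let $(G,\sigma)$ have law $Q_N$. We refine labels on $G$ until further communication along its edges detects almost no dependence. We then remove the remaining local dependence by changing few edges.

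### 5.1 Protocols

Initially, the label of a half-edge is its colour. Let $U$ be independent randomness. In one *round*, each half-edge $h$ is assigned a symbol $a(h)$ from a finite alphabet. The symbols may be arbitrary measurable functions of $\sigma$, $U$ and all current labels. The label $x$ of $h$ is then replaced by

$$(x,a(h),a(\bar h)),\qquad\text{with}\quad\overline{(x,a,a')}=(\bar x,a',a).$$

A *protocol* specifies such rules for every $N$. Its number of rounds and its alphabets must not depend on $N$.

Let $X$ be the final vector of labels, and let $\mathcal G(X)$ be the set of complete matchings that join opposite labels. Induction on the rounds gives the *rectangle property*: for fixed $(\sigma,U)$, every graph in $\mathcal G(X)$ produces the same labels $X$.

Define the deficit of the protocol by

$$\operatorname{Def}_N=\mathbb E\log|\mathcal G(X)|-H(G\mid\sigma,U,X).$$

It is nonnegative. Before any round, it equals $I(G;\sigma)\le N\log|\Omega|$.

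For a round and an old label pair $\{x,\bar x\}$, let $n_x$ be the number of edges with those labels. Let $\widehat I_x$ be the empirical mutual information of the two symbols on those edges.

**Lemma 5.1.** *A round decreases the deficit by at least*

$$\mathbb E\sum_{\{x,\bar x\}}n_x\widehat I_x-O(\log N).$$

*Proof.* Fix a label pair. Let $(n_{ab})$ be its table of symbol pairs, with margins $n_{a\cdot}$ and $n_{\cdot b}$ and total $n$. Revealing all tables costs $O(\log N)$. Given the table, the number of possible lists of received symbols is

$$\frac{\prod_an_{a\cdot}!\,\prod_bn_{\cdot b}!}{(\prod_{a,b}n_{ab}!)^2}.$$

The conditional entropy of $G$ drops by the conditional entropy of these lists. Meanwhile, the number of compatible matchings drops from $n!$ to $\prod n_{ab}!$. This pair therefore changes the deficit by at most the expectation of

$$\log\frac{\prod_an_{a\cdot}!\,\prod_bn_{\cdot b}!}{n!\,\prod_{a,b}n_{ab}!}=-n\widehat I_x+O(\log N).\tag{23}$$

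Sum over the label pairs. $\square$

Fix $\delta>0$. Along the given set of sizes, let $\delta_*$ be the infimum of $\liminf\operatorname{Def}_N/N$ over all protocols. Choose a protocol and a subsequence on which $\operatorname{Def}_N/N$ converges to at most $\delta_*+\delta$.

Let $\mathcal X$ be its label set, and let $\nu_N$ be the empirical law of the resulting types. Every continuation of this protocol is itself a protocol. Along the chosen subsequence, Lemma 5.1 therefore gives

$$\limsup_N\frac1N\,\mathbb E\sum_{\text{further rounds}}\ \sum_{\{x,\bar x\}}n_x\widehat I_x\le\delta.\tag{24}$$

This bound does not depend on the length of the continuation.

### 5.2 Rewiring

Fix $R$ and $K$. In one further round, give the edges independent uniform times in $\{1,\dots,K\}$. To do so, choose one colour from each opposite pair and let its half-edges send independent times. Include times in the labels and types. The empirical law $\nu_N^+$ of the extended types differs by $o(1)$, in probability, from $\nu_N$ with independent uniform times attached.

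We construct a graph $G^*$ by processing the times $j=1,\dots,K$ in order. Suppose its edges of times less than $j$ have been constructed. The *class* of a half-edge of time $j$ consists of its position at its vertex and the typed depth-$2R$ neighbourhood of that vertex in those earlier edges.

For each label pair of time $j$, form the table $(n_{ab})$ of the classes joined by $G$. Choose a nonnegative integer table $(n^*_{ab})$, depending only on the margins, with the same margins and with

$$|n^*_{ab}-n_{a\cdot}n_{\cdot b}/n|\le1.\tag{25}$$

Such a table exists by integrality of network flows. From each cell, free a uniformly chosen set of $(n_{ab}-n^*_{ab})_+$ edges. Rematch the freed half-edges uniformly, subject to obtaining the table $(n^*_{ab})$. Let $\ell$ be the total number of edges freed.

**Lemma 5.2.** *Along the chosen subsequence, the construction has the following properties.*

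1. *$\mathbb E\ell\le C\sqrt\delta\,N+o(N)$, where $C$ depends only on the shapes.*
2. *With probability tending to one, the types form a $(\nu_N,R,C_R/K)$-lift of $(G^*,\sigma)$.*
3. *Fix $\sigma$, the randomness of the original protocol and the times sent. The resulting transition kernel satisfies $\sum_g\mathsf K(g,g^*)\le N^{C'}$ for every $g^*$, with $C'$ independent of $N$.*

*Proof. Few edges change.* The construction can be carried out by a continuation of the protocol. To compute classes, pass neighbourhoods along the edges of earlier times. This takes ordinary rounds on edges retained from $G$, and no communication on new edges, whose endpoints the protocol has chosen itself. All other half-edges send a constant symbol.

Next exchange the classes on edges of time $j$. This determines the tables. Select the freed edges by marking half-edges on one side and sending the marks. The rematching then uses only labels and independent randomness.

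Until classes are exchanged at time $j$, half-edges of that time have sent and received only constant symbols since receiving their times. Their tables $(n_{ab})$ are therefore among those counted in (24). By Pinsker's inequality and (25), each table frees at most $n\sqrt{\widehat I/2}+O(1)$ edges. Cauchy–Schwarz and (24) prove statement 1.

*The local law is Markov.* Let $F$ be a finite tree of diameter at most $2R$, with extended types, whose edges join specified half-edges and have distinct times. Let $\hom(F)$ count its maps into $G^*$ that preserve types and the specified adjacencies. Such a map is determined by the image of one vertex.

Remove the latest edge of $F$, leaving trees $F_1,F_2$. Let $n$ be the number of edges of $G^*$ with its labels and time. Whether $F_1$ occurs behind a half-edge of that time is determined by the class of the half-edge, and likewise for $F_2$. Thus (25) gives

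$$\hom(F)=\frac{\hom(F_1)\hom(F_2)}n+O(1).$$

Both $\hom(F_l)$ and $Nt_{\nu_N^+}(F_l)$ are at most $n$. Induction using (8) therefore gives

$$\hom(F)=Nt_{\nu_N^+}(F)+O(1).$$

Under independent uniform times, a depth-$R$ neighbourhood has two edges of equal time with probability $O_R(1/K)$. Uniform continuity of $\widehat L_R$, followed by forgetting the times, proves statement 2.

*The kernel spreads mass.* The input and output graphs are compatible with the same labels and times. By the rectangle property, $g^*$ determines those labels and times. It then determines all the classes, since these depend only on its earlier edges.

For fixed $g^*$, the sum over $g$ consequently factors over times and label pairs. Consider one factor and one input table. The rewiring rule commutes with class-preserving permutations of the half-edges on either side. These permutations act transitively on the matchings with a given table. The rule therefore sends the uniform law for the input table to the uniform law for $(n^*_{ab})$.

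The sum of the transition probabilities into a given output is thus the ratio of the numbers of matchings with the two tables. The numerator is at most $n!$. The ratio of factorials in (23) is the fraction of matchings with a specified table. For (25), Stirling's formula bounds that fraction below by $N^{-O(1)}$. There are polynomially many input tables and boundedly many factors, which proves statement 3. $\square$

### 5.3 Proof of Proposition 2.3

Put $\gamma=\eta/(8\lambda)$, and choose $\delta$ with $C\sqrt\delta<\gamma/4$. This fixes $\mathcal X$ and the subsequence. Given $R$ and $\varepsilon$, choose $K$ with $C_R/K<\varepsilon$.

Let $\mathcal E$ be the event in Proposition 2.3. By Lemma 5.2, Markov's inequality and (6),

$$\mathbb P\big((G^*,\sigma)\in\mathcal E,\ \ell\le\gamma N\big)\ge\tfrac12$$

for large $N$ in the subsequence. Here we used $|\log Z(G^*)-\log Z(G)|\le2\lambda\ell$.

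If $g^*$ is obtained from $g$ by replacing at most $\gamma N$ edges, both $\mathcal H$ and $\log Z$ change by at most $2\lambda\gamma N$. Hence

$$Q_N(g,\sigma)\le e^{4\lambda\gamma N}Q_N(g^*,\sigma).$$

Multiply by $\mathsf K(g,g^*)$, sum over such pairs with $(g^*,\sigma)\in\mathcal E$, and average over the independent randomness. Statement 3 of Lemma 5.2 yields

$$\tfrac12\le N^{C'}e^{\eta N/2}Q_N(\mathcal E).$$

Therefore $Q_N(\mathcal E)\ge e^{-\eta N}$ for large $N$. This proves Proposition 2.3 and completes the proof of Theorem 1.1. $\square$

## References

[1] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proceedings of FOCS 2008.

[2] M. Aizenman, R. Sims, and S. L. Starr, *Extended variational principle for the Sherrington–Kirkpatrick spin-glass model*, Phys. Rev. B 68 (2003), 214403.

[3] D. Aldous and A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab. 15 (2005).

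[4] Á. Backhausz, C. Bordenave, and B. Szegedy, *Typicality and entropy of processes on infinite trees*, Ann. Inst. Henri Poincaré Probab. Stat. 58 (2022).

[5] Á. Backhausz and B. Szegedy, *On large-girth regular graphs and random processes on trees*, Random Structures Algorithms 53 (2018).

[6] M. Bayati, D. Gamarnik, and P. Tetali, *Combinatorial approach to the interpolation method and scaling limits in sparse random graphs*, Ann. Probab. 41 (2013).

[7] B. Bollobás and O. Riordan, *Sparse graphs: metrics and random models*, Random Structures Algorithms 39 (2011).

[8] E. Bolthausen and N. Kistler, *A quenched large deviation principle and a Parisi formula for a perceptron version of the GREM*, in *Probability in Complex Physical Systems*, Springer, 2012, 425–442.

[9] C. Bordenave and P. Caputo, *Large deviations of empirical neighborhood distribution in sparse random graphs*, Probab. Theory Related Fields 163 (2015).

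[10] C. Borgs, J. Chayes, and D. Gamarnik, *Convergent sequences of sparse graphs: a large deviations approach*, Random Structures Algorithms 51 (2017).

[11] L. Bowen, *The ergodic theory of free group actions: entropy and the f-invariant*, Groups Geom. Dyn. 4 (2010).

[12] H.-B. Chen, F.-H. Ho, and V. Issa, *Free energy of non-convex vector spin glasses*, arXiv:2610.18744.

[13] H.-B. Chen, V. Issa, and J.-C. Mourrat, *Free energy of non-convex multi-species spin glasses with centered Ising spins*, arXiv:2606.16636.

[14] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, *Information-theoretic thresholds from the cavity method*, Adv. Math. 333 (2018).

[15] A. Dembo, A. Montanari, and S. Sen, *Extremal cuts of sparse random graphs*, Ann. Probab. 45 (2017).

[16] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, second edition, Springer, 1998.

[17] S. Franz and M. Leone, *Replica bounds for optimization problems and diluted spin systems*, J. Stat. Phys. 111 (2003).

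[18] D. Gamarnik, *Right-convergence of sparse random graphs*, Probab. Theory Related Fields 160 (2014).

[19] H. Hatami, L. Lovász, and B. Szegedy, *Limits of locally–globally convergent graph sequences*, Geom. Funct. Anal. 24 (2014).

[20] F. Krzakala and L. Zdeborová, *Hiding quiet solutions in random constraint satisfaction problems*, Phys. Rev. Lett. 102 (2009), 238701.

[21] A. Montanari, *Estimating random variables from random sparse observations*, European Trans. Telecommun. 19 (2008).

[22] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, manuscript, September 23, 2026, github.com/openai/math.

[23] D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545.

[24] D. Panchenko and M. Talagrand, *Bounds for diluted mean-fields spin glass models*, Probab. Theory Related Fields 130 (2004).

[25] *Parisi formula for Ising and Spherical Perceptrons*, working draft posted on Hexagon, October 7, 2026.

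[26] O. Schramm and J. E. Steif, *Quantitative noise sensitivity and exceptional times for percolation*, Ann. of Math. 171 (2010).

[27] I. Tal and A. Vardy, *How to construct polar codes*, IEEE Trans. Inform. Theory 59 (2013).

[28] T. Tao, *Szemerédi's regularity lemma revisited*, Contrib. Discrete Math. 1 (2006).

[29] A. C.-C. Yao, *Some complexity questions related to distributive computing*, Proceedings of STOC 1979.
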